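\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\title{\LARGE\bf A Short Stability Proof for\\ Disturbance Based Unified Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamisov, Bialek and Dymarsky proposed a distributed controller that restores frequency, relieves congestion and holds inter-area flows. This paper gives a short proof of their stability result for any connected linear network with positive damping and any constant disturbance, feasible or not. An equilibrium is obtained by minimizing one function over a compact polytope. One inequality then gives Lyapunov stability and global convergence of the controls, without an invariance principle, and convergence of frequencies and flows follows. The proof covers a known disturbance and a disturbance estimated with the true turbine and governor time constants. The original statement puts no condition on the estimator's time constants, and an example shows that it is false in that generality. Small errors in these constants are harmless if no generator's equilibrium lies exactly at the onset of saturation.
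\end{abstract}

\section{INTRODUCTION}
After a disturbance, a power system has to recover its nominal frequency, remove line overloads and return inter-area exchanges to schedule, preferably at low cost. Unified control \cite{MZL}, \cite{ZMLB} pursues these goals together by running a primal-dual algorithm over the network. Khamisov, Bialek and Dymarsky \cite{KBD}, extending \cite{Kh}, drive such an algorithm with an estimate of the disturbance. They also confine every multiplier to an interval, so that the controller keeps working when the goals are incompatible.

Their main result consists of Lemmas 4.1--4.7 of \cite{KBD}. An equilibrium exists, it balances power when the reserve allows, and it is optimal when it is feasible. The system is stable and the controls converge, both with a known disturbance and with the estimator. The stability proof splits the derivative of a quadratic function into four sums and examines 32 subcases. A second Lyapunov function is introduced for the estimator.

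The general theory of saddle-point dynamics offers a shorter route. The squared distance to a saddle point has served as a Lyapunov function since \cite{AHU}, and projections are treated in \cite{CMC}, \cite{G}, \cite{HOBD}. These works start from a saddle point and apply an invariance principle for discontinuous or set-valued dynamics. Their theorems on convergence of the whole state do not apply here, because the internal state of the controller can oscillate forever (Section \ref{osc}). The closest result is \cite[Proposition 4(ii)]{HOBD}, which shows that the gradient of the cost is constant on the set where dissipation vanishes.

The proof below keeps the classical Lyapunov function and two standard inequalities, and needs neither an invariance principle nor a study of limit sets. It uses the limits on the multipliers twice. They make the dual problem compact, which gives an equilibrium in feasible and infeasible cases alike. They also bound the effect of the estimation error by its integral, so no second Lyapunov function is needed. Apart from textbook linear systems theory, the only results quoted are the existence of Lagrange multipliers for affine constraints and the existence of trajectories.

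One hypothesis has to be added. Lemmas 4.6 and 4.7 of \cite{KBD} do not relate the time constants of the estimator to those of the generators, and without some relation both are false (Section \ref{cex}). The main theorem takes them equal, as in the decoupling argument of \cite{KCBL}. Section \ref{inexact} allows small errors under a nondegeneracy condition.

Section 2 gives the model and Section 3 the two inequalities. Section 4 contains the controller, the theorem and its proof. Examples are in Section 5, and Section 6 concludes.

\section{The Power System Model}
\subsection{Notations}
The vector of ones is $\rho$, the Euclidean norm is $|\cdot|$, and $x^H$ is the conjugate transpose of $x$. Inequalities between vectors hold componentwise. Subscripts $G$ and $L$ select generator and load buses. A star marks an equilibrium value.

\subsection{Model description}
The network is a connected graph with $n$ buses and incidence matrix $C$, so $\ker C^T$ is spanned by $\rho$. The model of \cite{KBD} is
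\begin{subequations}\label{sys}
\begin{align}
M\dot\omega_G&=-D_G\omega_G-C_Gp+p^M+p^D_G,\label{sys1}\\
0&=-D_L\omega_L-C_Lp+p^C_L+p^D_L,\label{sys2}\\
\dot p&=BC^T\omega,\label{sys3}\\
T^M\dot p^M&=-p^M+\alpha,\qquad T^G\dot\alpha=-\alpha+p^C_G.\label{sys4}
\end{align}
\end{subequations}
Here $\omega$, $p$, $p^M$ and $\alpha$ are the deviations of frequencies, line flows, mechanical powers and valve positions. The control is $p^C$, and $p^D$ is a constant disturbance. The matrices $M,D,B,T^M,T^G$ are diagonal with positive diagonal entries. As in \cite{KBD}, flows come from phase angles: $p=BC^T\theta$ for some $\theta$.

\subsection{Control aims}
Let $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w=\min_iw_i>0$, and let $f(y)=\frac12y^TWy$. For a vector $\eta$ of virtual angles put $\chi=BC^T\eta$. The control should bring $\omega$ to zero and, if possible, solve
\begin{equation}\label{opt}
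\begin{gathered}
\min_{p^C,\,\eta}f(p^C)\quad\text{subject to}\quad\underline p^C\le p^C\le\overline p^C,\\
C\chi=p^C+p^D,\qquad\underline p\le\chi\le\overline p,\qquad S\chi=\psi.
\end{gathered}
\end{equation}
The constraints are the control limits, power balance, line limits and inter-area schedules. It is assumed that $\underline p^C\le\overline p^C$, but not that (\ref{opt}) is feasible. The reserve is called \emph{sufficient} if
\[
\rho^T\underline p^C\le-\rho^Tp^D\le\rho^T\overline p^C.
\]
There is a \emph{deficit} if the right inequality fails, and a \emph{surplus} if the left one fails.

\section{Idea of proof}
The controller has two nonlinear elements, and each enters the stability proof through one inequality. Both inequalities are standard; compare \cite[Lemmas 1--3]{HOBD}.

\subsection{Control limits}
Define $\sigma(u)$ by $\sigma_i(u_i)=\min\{\overline p^C_i,\max\{\underline p^C_i,u_i/w_i\}\}$. This vector minimizes $f(y)-u^Ty$ within the control limits. Each $\sigma_i$ is nondecreasing with slope at most $1/w$, so
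\begin{equation}\label{sat}
(u-u')^T(\sigma(u)-\sigma(u'))\ge w\,|\sigma(u)-\sigma(u')|^2.
\end{equation}

\subsection{Limits on multipliers}
Let $Z$ be a product of compact intervals and let $z\in Z$. For a vector $r$, obtain $\Gamma_z(r)$ by replacing $r_k$ with zero whenever $z_k$ is at its upper limit and $r_k\ge0$, or at its lower limit and $r_k\le0$. A replaced component satisfies $(z_k-z'_k)r_k\ge0$ for every $z'\in Z$. Hence
\begin{equation}\label{proj}
(z-z')^T\Gamma_z(r)\le(z-z')^Tr\qquad\text{for all }z,z'\in Z.
\end{equation}

\section{Control}
Collect the multipliers of \cite{KBD} in one vector $z=(u,\overline\mu,\underline\mu,\phi)$. It ranges over the box $Z$ given by
\[
\underline K^u\le u\le\overline K^u,\quad0\le\overline\mu\le K^{\overline\mu},\quad0\le\underline\mu\le K^{\underline\mu},\quad\underline K^\phi\le\phi\le\overline K^\phi,
\]
which contains $0$. Put
\[
A=\begin{pmatrix}C\\I\\-I\\S\end{pmatrix}BC^T,\qquad
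c=\begin{pmatrix}p^D\\\overline p\\-\underline p\\\psi\end{pmatrix},\qquad
J=\begin{pmatrix}I\\0\\0\\0\end{pmatrix},
\]
so that $J^Tz=u$ and the residuals of the constraints are
\[
r(\eta,p^C)=A\eta-c-Jp^C=(C\chi-p^C-p^D,\ \chi-\overline p,\ \underline p-\chi,\ S\chi-\psi).
\]
In this notation the controller \cite[(28), (37)]{KBD} is
\begin{equation}\label{cnt}
\dot\eta=-A^Tz,\qquad\dot z=\Gamma_z\big(r(\eta,p^C)-Je\big),\qquad p^C=\sigma(u).
\end{equation}
Here $e=q-p^D$, where $q$ is the value of the disturbance supplied to the controller. If the disturbance is known, then $e=0$. Otherwise it is estimated by\footnote{Two misprints of \cite{KBD} are corrected: $C_G$ in its equation (1b) should be $C_L$, and its formulas for the disturbance require $p^E=Cp$.}
\begin{equation}\label{est}
\begin{gathered}
q_G=M\dot\omega_G+D_G\omega_G+C_Gp-\tilde p^M,\qquad q_L=D_L\omega_L+C_Lp-p^C_L,\\
\tilde T^M\dot{\tilde p}^M=-\tilde p^M+\tilde\alpha,\qquad\tilde T^G\dot{\tilde\alpha}=-\tilde\alpha+p^C_G,
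\end{gathered}
\end{equation}
with positive diagonal $\tilde T^M,\tilde T^G$. By (\ref{sys1}) and (\ref{sys2}),
\begin{equation}\label{err}
e_G=p^M-\tilde p^M,\qquad e_L=0.
\end{equation}

Trajectories are absolutely continuous, keep $z$ in $Z$, and satisfy the equations almost everywhere. Once (\ref{err}) is substituted and $\omega_L$ is eliminated, the closed loop is a globally Lipschitz vector field projected onto the tangent cones of a convex polyhedron. Such a system has a unique trajectory on $[0,\infty)$ from every initial state \cite{DN}.

In \cite[(29), (30)]{KBD} the limits on $u$ are required to be much wider than the other limits. To make this precise, note that $A^Tz=0$ reads
\[
CBC^Tu=-CB(\overline\mu-\underline\mu+S^T\phi).
\]
This determines each difference $u_i-u_j$ as a linear function of $(\overline\mu,\underline\mu,\phi)$. Let $\Delta\ge0$ be the largest such difference as $\overline\mu,\underline\mu,\phi$ vary within their limits. The requirement is
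\begin{equation}\label{wide}
\underline K^u_i+\Delta<w_j\underline p^C_j,\qquad w_j\overline p^C_j<\overline K^u_i-\Delta\qquad\text{for all }i,j.
\end{equation}

\begin{theorem}\label{main}
Consider the closed loop (\ref{sys}), (\ref{cnt}). Let the disturbance be known, or be estimated by (\ref{est}) with $\tilde T^M=T^M$ and $\tilde T^G=T^G$.
\begin{enumerate}
\item An equilibrium exists, and every equilibrium is Lyapunov stable. The value of $(p^C,\omega,p,p^M,\alpha)$ is the same at all equilibria, and these variables converge to it from every initial state.
\item Assume (\ref{wide}). If the reserve is sufficient, then $\rho^T(p^{C*}+p^D)=0$, $\omega^*=0$ and $p^*=\chi^*$. If in addition $p^*$ meets the line and inter-area constraints, then $(p^{C*},\eta^*)$ solves (\ref{opt}). Under a deficit $p^{C*}=\overline p^C$, and under a surplus $p^{C*}=\underline p^C$.
\end{enumerate}
\end{theorem}

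\subsection{Stability proof}
At an equilibrium $e=0$, since with the estimator $p^M=p^C_G=\tilde p^M$. Write $p^{C*}=\sigma(u^*)$ and $r^*=r(\eta^*,p^{C*})$. The equilibrium equations of the controller are
\begin{equation}\label{eq}
A^Tz^*=0,\qquad\Gamma_{z^*}(r^*)=0.
\end{equation}
The second one says that $r^*_k$ can be positive only if $z^*_k$ is at its upper limit, and negative only if $z^*_k$ is at its lower limit. By (\ref{proj}) it implies
\begin{equation}\label{vi}
(z-z^*)^Tr^*\le0\qquad\text{for all }z\in Z.
\end{equation}

\begin{lem}\label{exist}
System (\ref{eq}) has a solution.
\end{lem}
\begin{proof}
The polytope $\{z\in Z:A^Tz=0\}$ is compact and contains $0$. Let $z^*$ minimize over it the convex $C^1$ function
\[
\Phi(z)=c^Tz+\sum_{i=1}^n\int_0^{u_i}\sigma_i(s)\,ds.
\]
A minimizer of a convex differentiable function under finitely many affine constraints has Lagrange multipliers \cite[\S28]{R}. So there is $\eta^*$ with $A\eta^*-\nabla\Phi(z^*)=\lambda^+-\lambda^-$, where $\lambda^+\ge0$ and $\lambda^-\ge0$ are supported on the active upper and lower limits respectively. The left side equals $r^*$, which gives (\ref{eq}).
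\end{proof}

From now on $(\eta^*,z^*)$ is any solution of (\ref{eq}).

\begin{lem}\label{optimal}
Every feasible point $(y,\eta)$ of (\ref{opt}) satisfies $f(y)\ge f(p^{C*})$.
\end{lem}
\begin{proof}
Feasibility and $\overline\mu^*,\underline\mu^*\ge0$ give $z^{*T}r(\eta,y)\le0$, and (\ref{vi}) with $z=0$ gives $z^{*T}r^*\ge0$. By the minimizing property of $\sigma(u^*)$ and by $A^Tz^*=0$,
\[
f(y)-f(p^{C*})\ge u^{*T}(y-p^{C*})=z^{*T}\big(r^*-r(\eta,y)\big)\ge0.\qedhere
\]
\end{proof}

\begin{lem}\label{balance}
Assume (\ref{wide}). Then $C\chi^*=p^{C*}+p^D$ if the reserve is sufficient, $p^{C*}=\overline p^C$ under a deficit, and $p^{C*}=\underline p^C$ under a surplus.
\end{lem}
\begin{proof}
The idea of bounding $u^*_i-u^*_j$ is taken from \cite{KBD}. Let $r^u=C\chi^*-p^{C*}-p^D$, and suppose that $r^u_i>0$ for some $i$. Then $u^*_i=\overline K^u_i$, so for every $j$
\[
u^*_j\ge\overline K^u_i-\Delta>w_j\overline p^C_j>\underline K^u_j.
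\]
Hence $p^{C*}=\overline p^C$ and $r^u\ge0$. Thus $0<\rho^Tr^u=-\rho^T(\overline p^C+p^D)$, which is a deficit. Symmetrically, a negative component of $r^u$ forces $p^{C*}=\underline p^C$ and a surplus. If $r^u=0$, then $-\rho^Tp^D=\rho^Tp^{C*}$ and the reserve is sufficient. These three states of the reserve exclude one another, so the lemma follows.
\end{proof}

Put
\[
V=\tfrac12|\eta-\eta^*|^2+\tfrac12|z-z^*|^2,\qquad v=p^C-p^{C*},\qquad R=|\overline K^u-\underline K^u|.
\]

\begin{lem}\label{stable}
Let $e$ be bounded and integrable on $[0,\infty)$. Then every trajectory of (\ref{cnt}) satisfies
\begin{equation}\label{energy}
V(t)+w\int_0^t|v|^2\le V(0)+R\int_0^\infty|e|,
\end{equation}
and $v(t)\to0$.
\end{lem}
\begin{proof}
Use $A^Tz^*=0$, (\ref{proj}) and (\ref{vi}), and then $r-r^*=A(\eta-\eta^*)-Jv$. For almost every $t$,
\begin{equation}\label{key}
\begin{aligned}
\dot V&\le-(z-z^*)^TA(\eta-\eta^*)+(z-z^*)^T(r-r^*-Je)\\
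&=-(u-u^*)^T(v+e).
\end{aligned}
\end{equation}
By (\ref{sat}) and $|u-u^*|\le R$, this is at most $-w|v|^2+R|e|$. Integration gives (\ref{energy}).

The last step is Tao's form of Barb\u alat's lemma \cite{T}. By (\ref{energy}) the state is bounded, so $\dot u$ is bounded and $v$ has some Lipschitz constant $\ell$. The derivative of $|v|^3$ is then bounded in absolute value by the integrable function $3\ell|v|^2$. So $|v|$ has a limit, which is zero because $|v|^2$ is integrable.
\end{proof}

\subsection{Disturbance estimation and the network}
The remaining state variables are those of (\ref{sys}) and, if the estimator is used, $\tilde p^M$ and $\tilde\alpha$. They form a linear system with inputs $p^C$ and $p^D$.

\begin{lem}\label{plant}
This linear system is exponentially stable.
\end{lem}
\begin{proof}
Set the inputs to zero and consider a complex solution proportional to $\exp(st)$ with $\operatorname{Re}s\ge0$. The lag equations give $\alpha=p^M=0$ and $\tilde\alpha=\tilde p^M=0$. Multiply (\ref{sys1}), (\ref{sys2}), (\ref{sys3}) by $\omega_G^H$, $\omega_L^H$, $p^HB^{-1}$, add, and take real parts:
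\[
(\operatorname{Re}s)\big(\omega_G^HM\omega_G+p^HB^{-1}p\big)+\omega^HD\omega=0.
\]
So $\omega=0$, and then $Cp=0$. Finally $p^HB^{-1}p=\theta^HCp=0$, so the solution is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{plant}, each solution of (\ref{eq}) extends to exactly one equilibrium of the closed loop. By Lemma \ref{exist} there is such a solution. Fix any equilibrium.

If the disturbance is known, then $e=0$. If it is estimated with the true time constants, the pair $(p^M-\tilde p^M,\alpha-\tilde\alpha)$ obeys (\ref{sys4}) with zero input. In both cases $e$ decays exponentially, and $\int_0^\infty|e|$ is at most a constant times the initial distance from the equilibrium. By Lemma \ref{stable}, $v\to0$ from every initial state. By (\ref{energy}), $V$ and hence $v$ stay uniformly small if the initial distance is small. Lemma \ref{plant} passes both properties from the input $v$ to the remaining variables. Any other equilibrium is itself a trajectory, so it has the same values of these variables and of $p^C$. This proves part 1.

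If the reserve is sufficient, then $C\chi^*=p^{C*}+p^D$ by Lemma \ref{balance}, and summing gives $\rho^T(p^{C*}+p^D)=0$. Moreover $\omega=0$, $p=\chi^*$, $p^M=\alpha=p^{C*}_G$ is a steady state of (\ref{sys}), and by Lemma \ref{plant} it is the only one. If $\chi^*$ also meets the line and inter-area constraints, then $(p^{C*},\eta^*)$ is feasible, and it is optimal by Lemma \ref{optimal}. Deficit and surplus are covered by Lemma \ref{balance}.
\end{proof}

If (\ref{opt}) has a solution whose Lagrange multipliers lie in $Z$, its optimality conditions imply (\ref{eq}). Under the hypotheses of part 1, the control therefore converges to that solution.

\subsection{Inexact time constants}\label{inexact}
This section is a complement and is not needed for Theorem \ref{main}. For $i\in G$, let $h_i$ be the impulse response of
\[
\frac1{(1+T^M_is)(1+T^G_is)}-\frac1{(1+\tilde T^M_is)(1+\tilde T^G_is)}.
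\]
Each fraction corresponds to a convolution of two kernels $T^{-1}\exp(-t/T)$, which depend continuously on $T$ in $L^1$. So $\|h_i\|_1\to0$ as the estimator's time constants approach the true ones. Fix an equilibrium and put
\[
\delta_i=\min\{R,\ |u^*_i-w_i\underline p^C_i|,\ |u^*_i-w_i\overline p^C_i|\}.
\]
This number is positive unless generator $i$ is exactly at the onset of saturation.

\begin{lem}
Suppose that for each $i\in G$ either $h_i=0$ or $2R\|h_i\|_1<\delta_i$. Then this equilibrium of (\ref{sys}), (\ref{cnt}), (\ref{est}) is Lyapunov stable, and $(p^C,\omega,p,p^M,\alpha)$ converges to its equilibrium value from every initial state. Part 2 of Theorem \ref{main} also holds.
\end{lem}
\begin{proof}
By (\ref{err}), $e_i=h_i*v_i+e^0_i$ for $i\in G$. The free response $e^0$ decays exponentially and is linear in the initial deviation from the equilibrium. Take $i$ with $h_i\ne0$ and put $a=u_i-u^*_i$, so that $av_i\ge0$. For all $t$ and $\tau$,
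\begin{equation}\label{two}
|a(t)|\,|v_i(\tau)|\le\frac R{\delta_i}\big(a(t)v_i(t)+a(\tau)v_i(\tau)\big).
\end{equation}
Indeed, if $|a(\tau)|\ge\min\{|a(t)|,\delta_i\}$, then $|a(t)|\le(R/\delta_i)|a(\tau)|$. Otherwise $|v_i(\tau)|\le|v_i(t)|$, because $\sigma_i$ is monotone and is affine within distance $\delta_i$ of $u^*_i$.

Multiplying (\ref{two}) by $|h_i(t-\tau)|$ and integrating over $0\le\tau\le t\le t_1$ gives
\[
\int_0^{t_1}|a|\,|h_i*v_i|\le\frac{2R\|h_i\|_1}{\delta_i}\int_0^{t_1}av_i.
\]
Let $\gamma\in[0,1)$ bound all these factors. Integrating (\ref{key}) now gives (\ref{energy}) with $(1-\gamma)w$ in place of $w$ and $e^0$ in place of $e$. The error $e$ is bounded because $v$ is. The rest of the proofs of Lemma \ref{stable} and Theorem \ref{main} applies to this equilibrium unchanged.
\end{proof}

\section{Examples}
In both examples $W=I$, all control and line limits are $\pm1$, and there are no inter-area constraints.

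\subsection{The time constants cannot be arbitrary}\label{cex}
Take a network of generator buses only, with $p^D=0$, $T^M=T^G=TI$ and $\tilde T^M=\tilde T^G=I$. Consider trajectories on which $\eta=0$, $\overline\mu=\underline\mu=0$ and all buses are in the same state. Near the zero equilibrium $p^C=u$ and $\dot u=-u-p^M+\tilde p^M$. Together with the four lag equations, this is a linear system whose characteristic polynomial is proportional to
\[
P_T(s)=(1+Ts)^2\big((1+s)^3-1\big)+(1+s)^2.
\]
For $T=10$ this is
\[
100s^5+320s^4+361s^3+64s^2+5s+1.
\]
The first column of its Routh table is $100$, $320$, $341$, $59.60\ldots$, $-1.03\ldots$, $1$. So two roots have positive real part, and the equilibrium is unstable.

Since $P_1(s)=(1+s)^5$ and $P_T(0)=1$, there is $T\in(1,10)$ for which $P_T$ has a nonzero imaginary root. The system then has small nonconstant periodic trajectories. On them $u$ is not constant, since otherwise the lag variables would converge. So $p^C$ has no limit.

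Thus Lemmas 4.6 and 4.7 of \cite{KBD} fail for unrestricted time constants. In the matrix $Q$ of the proof given there, $p^M-\tilde p^M$ enters with the sign opposite to the one in (\ref{key}). Instability caused by a second-order lag was observed for a related controller in \cite{KCBL}.

\subsection{The internal state need not converge}\label{osc}
Take two buses joined by one line with $B=1/2$, a known disturbance $p^D=-\rho$, and $\overline K^u\ge3\rho$. For $0\le\varepsilon<1$,
\[
u=2\rho+\varepsilon\cos t\begin{pmatrix}1\\-1\end{pmatrix},\qquad
\eta=-\varepsilon\sin t\begin{pmatrix}1\\-1\end{pmatrix},\qquad\overline\mu=\underline\mu=0
\]
is a trajectory of (\ref{cnt}) with $p^C=\rho$. So the global asymptotic stability announced in \cite{KBD} has to be understood as in its lemmas and in Theorem \ref{main}: convergence cannot be extended to $\eta$ and $u$.

\section{Conclusion}
Once the multipliers are collected in one box, the stability of disturbance based unified control rests on a minimization over a compact polytope and on inequality (\ref{key}). The same argument covers feasible and infeasible disturbances, whether known or estimated with the true time constants. Large errors in the time constants can destroy stability. Small errors cannot, provided no generator's equilibrium is exactly at the onset of saturation. Whether that proviso can be removed is not settled here.

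\end{document}
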